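# The cost of gradient-free methods for nonsmooth stochastic optimization in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

We study the minimization of an expectation of functions on $R^n$ which are 1-Lipschitz in an arbitrary norm. Only exact values of the sample functions are available, and several values may be computed with the same random event. For a convex objective on the unit ball and accuracy $\varepsilon\le c/\sqrt n$, the necessary number of values lies between $cn/\varepsilon^2$ and $Cn\log^4(2n)/\varepsilon^2$, whatever the norm. For nonconvex problems with a convex feasible set, a feasible direction method with a corresponding upper bound is given. For the maximum norm (with evaluations in a bounded set) and for the spectral norm, methods using two values per event are proved to be worse by a power of $n$.

## 1. Introduction

We consider the problem

$$\min_{x\in X}F(x),\qquad F(x)=Ef(x,\theta),\tag{P}$$

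where $X\subset R^n$ is nonempty, closed and convex, and $n\ge2$. The function $f$ is measurable, $E|f(0,\theta)|<\infty$, and

$$|f(x,\theta)-f(y,\theta)|\le\|x-y\|\quad\text{for all }x,y\in R^n\text{ and all }\theta.\tag{1.1}$$

Here $\|\cdot\|$ is an arbitrary norm, with unit ball $Q$.

Ruszczyński [18, §6] treats such problems by random estimates of the gradient of a smoothed objective. He smooths over the ball of an arbitrary norm and works out the sphere and the cube. He also uses one event $\theta$ in both terms of each finite difference, as simulation permits. His theorem gives convergence with probability one. We ask how many values of $f$ are needed, and how this number depends on the norm.

By a *method* we mean the following procedure with a fixed finite number of steps. At each step it selects a finite, possibly empty, set of points, using past observations and its own random numbers. A new independent $\theta$ is then drawn, and the exact values of $f(\cdot,\theta)$ at these points are returned. The *cost* is the expected total number of values. The *convex class* consists of the problems (P), (1.1) with $X=Q$ and $F$ convex. Let $N(\varepsilon)$ be the infimum of the worst-case costs of methods which return $\hat x\in Q$ with $EF(\hat x)-\min_QF\le\varepsilon$ throughout this class.

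For the Euclidean norm the optimal order is $n/\varepsilon^2$, and two values per event suffice [10], [19]. Up to logarithms the same order is attained for the $\ell_p$ norms with $p\le2$; see [4], [10], [19] and the survey [11]. For other norms the best bounds known to us are much larger. They are $n^{3/2}/\varepsilon^2$ for the spectral norm on square matrices with $n$ entries, and $n^2/\varepsilon^2$ for the maximum norm. The latter is also the general bound, obtained from John's ellipsoid.

The main purpose of this paper is to show that the norm has almost no influence on the cost when $\varepsilon$ is small. Put $\Lambda=\log_2(2n)$. **For every norm and every $\varepsilon\le c$,**

$$c\,\frac n{\varepsilon^2}\ \le\ N(\varepsilon)\ \le\ C\Lambda^4\Big(\frac n{\varepsilon^2}+\frac{n^{3/2}}\varepsilon\Big),\tag{1.2}$$

where $c,C$ are universal constants. The two sides agree up to the factor $C\Lambda^4$ when $\varepsilon\le n^{-1/2}$. Without convexity, we find $(\delta,\varepsilon)$-stationary points at $O(1+\Delta/(\delta\varepsilon))$ times the upper cost in (1.2), where $\Delta$ bounds the initial error. For $\varepsilon\le n^{-1/2}$ this extends to every norm, up to logarithms, the Euclidean bound of [13] (see [5] for Euclidean problems with constraints).

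For the $\ell_p$ and Schatten norms with $p\ge2$ we remove the term $n^{3/2}/\varepsilon$. In the maximum norm even full stochastic gradients require of order $n/\varepsilon^2$ samples [3]. There, up to logarithms, one function value is worth as much as one gradient.

These bounds cannot be reached with two values per event. In the maximum norm such methods, with evaluations in a bounded set, cost at least $cn^2/(\Lambda\varepsilon^2)$. In the spectral norm, methods with at most $m$ values per event cost at least $cn^{3/2}/(m\varepsilon^2)$. Both statements hold for $\varepsilon\le c$. Our method uses $O(\Lambda)$ values per event on average, but occasionally of order $n$.

Several ingredients are borrowed.

- Recovery of gradients from few random differences was used in [6], [21] under sparsity assumptions. We assume no sparsity and rely on the low $M^*$ estimate [15], [20].
- Bias is removed by the randomized telescoping sum of [17]. The random choice of the difference step follows the idea of Dorronsoro's theorem [9].
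- Directions are found by Gaussian smoothing of a support function, as in [2]. Sampling is adapted to the Hessian of the potential, as in [1].
- The passage to nonconvex problems is a variant of [8].

The new point is an unbiased estimate whose second moment is governed by a Gaussian mean of the norm, together with a potential whose Hessians keep this mean logarithmic in every normed space.

We count function values only, not arithmetic operations, and the method needs very accurate values (see §6). We do not know whether the term $n^{3/2}/\varepsilon$ can be removed for every norm. No matching lower bound is claimed for nonconvex problems.

In §2 we collect known facts. The algorithm and the requirements on gradient estimates are given in §3, and §§4 and 5 contain its analysis. The estimates are constructed in §6. The lower bound in (1.2) is proved in §7, and §8 treats particular norms.

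We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$, and $Z$ for the dual unit ball. The letter $G$ denotes a standard Gaussian vector. For a matrix $A$ put $\ell(A)=(E\|AG\|^2)^{1/2}$, and for $B\succ0$ put $|z|_B^2=\langle z,Bz\rangle$. The letters $c,C$ denote positive universal constants which may change from line to line.

## 2. Preliminaries

The first proposition contains Pisier's bound for the $K$-convexity constant and the theorem of Figiel and Tomczak-Jaegermann [16, Chs. 2 and 3].

**Proposition 1.** *For every norm on $R^n$ there is $K\le C\Lambda$ with the following properties.*

(a) *If $s:R^n\to Q$ is measurable and $H=E\{s(G)G^T\}$, then $\ell(H)\le K$.*

(b) *After a linear change of variables, $E\|G\|^2\le K^2$ and $E\|G\|_*^2\le n^2$.*

The next one is a standard form of the $M^*$ estimate (cf. [20]).

**Proposition 2.** *Let $W\ge\ell(I)$, let $u^1,\dots,u^m$ be independent copies of $G$, and let*

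$$D_m=\sup_{v\in2Z}\Big|\frac1m\sum_{i=1}^m|\langle u^i,v\rangle|-\sqrt{2/\pi}\,|v|\Big|.$$

*Then $|z|\le W$ for $z\in Z$. Moreover, for $q\ge2$,*

$$(E\|G\|^q)^{1/q}\le C\sqrt q\,W,\qquad \|D_m\|_{L^q}\le CW\sqrt{q/m}.$$

*Proof.* For $z\in Z$ we have $|z|^2=E\langle z,G\rangle^2\le W^2$. The first displayed inequality is the equivalence of Gaussian moments [14, §3.1]. By symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12], $\|D_m\|_{L^q}$ is at most $4/m$ times the $L^q$ norm of $\sup_{v\in2Z}|\sum_i\epsilon_i\langle u^i,v\rangle|$, where the $\epsilon_i$ are random signs. This supremum has the law of $2\sqrt m\,\|G\|$. ∎

The remaining facts are needed only for lower bounds. Call a probability density $h$ *regular* if it is $C^\infty$, has compact support, and has a finite information matrix $J(h)=\int\nabla h\nabla h^T/h$.

**Proposition 3.** *After a linear change of variables, $Q\cap Z$ supports an even regular density $h$ with $(\det J(h))^{1/n}\le Cn$.*

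*Proof.* By Milman's theorem [16, Ch. 7], there are coordinates in which the Euclidean unit ball is covered by $C^n$ translates of $Q$, and also by $C^n$ translates of $Z$. The intersection of a translate of $Q$ with a translate of $Z$ lies in a translate of $2(Q\cap Z)$. Hence $\operatorname{vol}(Q\cap Z)^{1/n}\ge c/\sqrt n$.

The affine reverse Faber–Krahn inequality of Colbrook and Stepaniants [7] states that a convex body of volume $V$ has a volume-preserving linear image whose first Dirichlet eigenvalue is at most $CnV^{-2/n}$. Such an image of $Q\cap Z$ therefore supports a smooth $\phi$ with $\int\phi^2=1$ and $\int|\nabla\phi|^2\le Cn^2$. Then

$$(\det J(\phi^2))^{1/n}\le\operatorname{tr}J(\phi^2)/n\le Cn.$$

Transporting $\phi^2$ back preserves the determinant. Averaging with the reflected density makes it even and does not increase $J$. ∎

**Proposition 4.** (a) [22] *If $U$ has a regular density with information matrix $J$ and $P$ has full row rank, then $PU$ has a regular density with information matrix at most $(PJ^{-1}P^T)^{-1}$.*

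(b) (The van Trees inequality [12].) *Let $\mu\in R^n$ have a regular density $\pi$. Let $y_1,\dots,y_T$ be observed in turn. Suppose that, given $\mu$, the earlier observations and auxiliary randomness independent of $\mu$, the observation $y_k$ has a smooth density $q_k(y;\mu)$ with support bounded locally uniformly in $\mu$. If*

$$\mathcal J=J(\pi)+\sum_kE\int\frac{\nabla_\mu q_k\nabla_\mu q_k^T}{q_k}\,dy$$

*is finite, then every bounded estimate $\hat\mu$ satisfies*

$$E|\hat\mu-\mu|^2\ge\operatorname{tr}\mathcal J^{-1}\ge n(\det\mathcal J)^{-1/n}\ge n^2/\operatorname{tr}\mathcal J.$$

## 3. General gradient-free algorithm

Our statements are invariant under linear changes of variables. In §§3–5 we use the coordinates of Proposition 1(b).

Let $w\in R^n$, $p>0$, $B\succ0$ and $W\ge\ell(B^{1/2})$. The smoothed objective

$$F_B(x)=EF(x+pB^{1/2}G)$$

satisfies $|F_B-F|\le pW$. We need a random vector $\xi=\xi(w,B)$ with the following properties, where $C_1$ is universal.

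(A1) $E\xi=\nabla F_B(w)$.

(A2) $E|\xi|_B^2\le C_1W^2\Lambda$.

(A3) $E\big[|\xi|_B^2\,\mathbf 1\{|\xi|_B>C_1W\sqrt n\,\Lambda^{3/2}\}\big]\le C_1W^2/n$.

(A4) $\xi$ is computed in one step of a method, from at most $8n$ values and from at most $2\Lambda$ values on average.

Theorem 3 in §6 provides such a vector for every $f$ satisfying (1.1).

Let $S\subset Q$ be nonempty, compact and convex. Let $s(y)$ solve the direction-finding subproblem $\sigma(y)=\max_{s\in S}\langle y,s\rangle$, and put $\Phi(y)=E\sigma(y+G)$. The function $\Phi$ is convex and smooth, $\Phi\ge\sigma$, and $\Phi(0)\le E\|G\|_*\le n$. Moreover,

$$\nabla\Phi(y)=Es(y+G)\in S,\qquad\nabla^2\Phi(y)=E\{s(y+G)G^T\}.\tag{3.1}$$

The *auxiliary procedure* starts from $y^0=0$ and computes, for $k=0,\dots,T-1$,

$$s^k=\nabla\Phi(y^k),\qquad B_k=I+\nabla^2\Phi(y^k),\tag{3.2}$$

$$\xi^k=\xi(w^k,B_k),\qquad y^{k+1}=y^k-\eta\xi^k.\tag{3.3}$$

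The point $w^k$ is supplied by a *basic algorithm* after $s^k$ is known. The vector $\xi^k$ is generated with fresh randomness. We write $F_k=F_{B_k}$.

## 4. Convergence of the auxiliary procedure

**Lemma 1.** *Let $B=I+\nabla^2\Phi(y)$ and $\rho=1+\sqrt{2\ln n}$. Then $\ell(B^{1/2})\le2K$, and for every $d\in R^n$*

$$\Phi(y+d)-\Phi(y)-\langle\nabla\Phi(y),d\rangle\le\tfrac32|d|_B^2+n|d|^2\,\mathbf 1\{|d|>1/\rho\}.\tag{4.1}$$

*Proof.* Since $B\succeq I$, we have $B\preceq B^2$. Thus $BG$ is distributed as $B^{1/2}G$ plus an independent centered vector. Jensen's inequality, (3.1) and Proposition 1 give

$$\ell(B^{1/2})\le\ell(B)\le\ell(I)+\ell(\nabla^2\Phi(y))\le2K.$$

Let $d\ne0$, $v=d/|d|$ and $a(t)=\Phi(y+tv)$. Then $a=a_0*\gamma$, where $\gamma$ is the standard normal density and

$$a_0(t)=E\sigma(y+tv+G-\langle G,v\rangle v).$$

The function $a_0$ is convex with Lipschitz constant at most $\|v\|_*$. Conditioning on $\langle G,v\rangle$ gives $\|v\|_*^2\le E\|G\|_*^2\le n^2$. Hence $a_0''$ is a nonnegative measure $\nu$ of mass at most $2n$, and

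$$a''(t)=\int\gamma(r-t)\,\nu(dr)\le n\quad\text{for all }t.$$

Now let $0\le t\le1/\rho$. For $|r|\le\rho$ we have $\gamma(r-t)\le e\gamma(r)$. For $|r|>\rho$ we have $\gamma(r-t)\le\gamma(\rho-1)\le1/(2n)$. Therefore $a''(t)\le ea''(0)+1\le3|v|_B^2$. Taylor's formula gives (4.1) in both cases. ∎

We may thus take $W=2K$ at every step.

**Lemma 2.** *Let $0<\varepsilon\le1$, let $\eta=c\Lambda^{-3}\min\{\varepsilon,n^{-1/2}\}$ with $c$ small enough, and let $T=\lceil4n/(\eta\varepsilon)\rceil$. Then for every nonrandom $s\in S$*

$$\frac1T\sum_{k<T}E\langle\nabla F_k(w^k),s^k-s\rangle\le\frac\varepsilon2.\tag{4.2}$$

*The cost of the $T$ steps is at most $C\mathcal N(\varepsilon)$, where*

$$\mathcal N(\varepsilon)=\Lambda^4\big(n\varepsilon^{-2}+n^{3/2}\varepsilon^{-1}\big).$$

*Proof.* Let $r_k$ be the left side of (4.1) for $y=y^k$ and $d=-\eta\xi^k$. Summing over $k$ and using $\Phi(y^T)\ge\langle y^T,s\rangle$, we get

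$$\eta\sum_{k<T}\langle\xi^k,s^k-s\rangle\le n+\sum_{k<T}r_k.$$

Since $W\le C\Lambda$ and $\rho\le C\Lambda^{1/2}$, the choice of $\eta$ ensures $\eta C_1W\sqrt n\,\Lambda^{3/2}\le1/\rho$. Also $|\xi^k|\le|\xi^k|_{B_k}$. So (4.1), (A2) and (A3) give

$$Er_k\le\eta^2\big(\tfrac32C_1W^2\Lambda+C_1W^2\big)\le C\eta^2\Lambda^3.$$

By (A1), the left side of (4.2) is at most $n/(\eta T)+C\eta\Lambda^3\le\varepsilon/2$. By (A4), the cost is at most $2\Lambda T$. ∎

## 5. Convergence of the basic algorithms

For a convex problem with $X\subset Q$ we take $S=X$ and $w^k=s^k$, and return $\hat x=T^{-1}\sum_{k<T}s^k$.

**Theorem 1.** *Let (1.1) hold, let $F$ be convex, $X\subset Q$ and $0<\varepsilon\le1$. With the parameters of Lemma 2 and $p\le\varepsilon/(2W)$, we have $EF(\hat x)-\min_XF\le\varepsilon$ at cost at most $C\mathcal N(\varepsilon)$.*

*Proof.* Let $x^*$ solve (P). The functions $F_k$ are convex and $F\le F_k\le F+pW$. Hence

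$$F(s^k)-F(x^*)\le\langle\nabla F_k(s^k),s^k-x^*\rangle+pW.$$

By (4.2) and convexity, the expected error is at most $\varepsilon/2+pW$. ∎

The evaluations can be confined to $2Q$. Each point requested in §6 is conditionally distributed as $w^k+pB_k^{1/2}G$. So the probability that some point falls outside $2Q$ is at most $8nTpW$. In that event we stop and return any point of $X$. For small $p$ the expected error remains at most $\varepsilon$.

We turn to nonconvex $F$ and arbitrary closed convex $X$. Let $\partial_\delta F(x)$ be the convex hull of Clarke's generalized gradients of $F$ at the points of $x+\delta Q$. Define

$$S(x)=\{s:\|s\|\le1,\ x+s\in X\},\qquad\mathcal G_\delta(x)=\max_{s\in S(x)}\ \min_{v\in\partial_\delta F(x)}\langle-v,s\rangle .$$

Then $0\le\mathcal G_\delta\le1$, and $\mathcal G_0(x)=0$ is the usual necessary condition of optimality. For $X=R^n$ the minimax theorem gives $\mathcal G_\delta(x)=\min\{\|v\|_*:v\in\partial_\delta F(x)\}$.

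A *cycle* starting at $x^0\in X$ runs the auxiliary procedure afresh with $S=S(x^0)$ and

$$x^{k+1}=x^k+\tau s^k,\qquad w^k=x^k+\omega_k\tau s^k,\qquad\tau=\frac\delta{2T},$$

where the $\omega_k$ are independent and uniform on $[0,1]$. The next cycle starts at $x^T$. All the points $x^k,w^k$ belong to $x^0+\frac\delta2S$, so they are feasible when $\delta\le1$.

**Theorem 2.** *Let (1.1) hold and $0<\delta,\varepsilon\le1$. Let the initial point $x\in X$ satisfy $F(x)-\inf_XF\le\Delta$, where $\Delta>0$. Perform $\lceil8\Delta/(\delta\varepsilon)\rceil$ cycles with the parameters of Lemma 2 and $p\le\delta\varepsilon/(16W(T+1))$. Let $\hat x$ be the starting point of a uniformly chosen cycle. Then $E\mathcal G_\delta(\hat x)\le\varepsilon$, and the cost is at most $C(1+\Delta/(\delta\varepsilon))\,\mathcal N(\varepsilon)$.*

*Proof.* Condition on the starting point $x^0$ of a cycle, and let $s$ attain the maximum in $\mathcal G_\delta(x^0)$. This $s$ is fixed before the cycle begins, so Lemma 2 applies to it.

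The vector $\nabla F_k(w^k)$ is the mean over $G$ of $\nabla F(w^k+pB_k^{1/2}G)$. The argument leaves $x^0+\delta Q$ with probability at most $2pW/\delta$. Therefore

$$\langle\nabla F_k(w^k),s\rangle\le-\mathcal G_\delta(x^0)+4pW/\delta.$$

On the other hand, the mean of $\tau\langle\nabla F_k(w^k),s^k\rangle$ over $\omega_k$ equals

$$F_k(x^{k+1})-F_k(x^k)\ge F(x^{k+1})-F(x^k)-2pW.$$

Substituting both relations in (4.2) and using $\tau T=\delta/2$, we obtain

$$EF(x^T)-F(x^0)\le\frac\delta2\Big(\frac\varepsilon2-\mathcal G_\delta(x^0)\Big)+2pW(T+1)\le\frac\delta2\Big(\frac{3\varepsilon}4-\mathcal G_\delta(x^0)\Big).$$

Summation over the $R$ cycles gives $E\mathcal G_\delta(\hat x)\le3\varepsilon/4+2\Delta/(\delta R)\le\varepsilon$. ∎

## 6. The construction of unbiased gradient estimates

**Theorem 3.** *For every norm, every $f$ satisfying (1.1), and all $w$, $p>0$, $B\succ0$ and $W\ge\ell(B^{1/2})$, the construction below gives a vector satisfying (A1)–(A4).*

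We first simplify the notation. The function $\varphi(u)=f(w+pB^{1/2}u,\theta)/p$ is 1-Lipschitz in the norm $\|B^{1/2}u\|$, whose dual ball is $B^{1/2}Z$. If $\xi'$ has mean $E\nabla\varphi(G)$, then $\xi=B^{-1/2}\xi'$ satisfies (A1), and $|\xi|_B=|\xi'|$. Renaming the norm, we may therefore assume that $B=I$. Then $\nabla\varphi\in Z$ almost everywhere, and Proposition 2 applies.

**The differences.** Draw $j$ uniformly from $\{1,\dots,n^{14}\}$ and put $t=2^{-j/2}$. Let $u^0,u^1,\dots$ be independent standard Gaussian vectors, and let $\bar u=\sqrt{1-t^2}\,u^0$. Define

$$Y(u)=\frac{\varphi(\bar u+tu)-\varphi(\bar u-tu)}{2t},\qquad Y_i=Y(u^i)\quad(i\ge1).$$

All the differences use the same $\theta$.

**The approximations.** Choose $M=2^L$ with $n\le M<2n$, and put $a_{-1}=0$. For $0\le k\le L$ let $a_k$ be the solution of least Euclidean norm of

$$\min_{z\in Z}\ \sum_{i=1}^{2^k}\big(Y_i-\langle z,u^i\rangle\big)^2.\tag{6.1}$$

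Finally, let

$$a_{L+1}=a_L+\frac1M\sum_{i=M+1}^{2M}\big(Y_i-\langle a_L,u^i\rangle\big)u^i.\tag{6.2}$$

**The estimate.** Independently, select the level $\kappa=k$ with probability $2^{-k-1}$, for $0\le k\le L+1$, and put

$$\xi=2^{\kappa+1}(a_\kappa-a_{\kappa-1}).\tag{6.3}$$

With the remaining probability, evaluate nothing and put $\xi=0$.

For the analysis, let $E_u$ denote the mean over a standard Gaussian $u$ with $\theta,t,\bar u$ fixed. Put

$$g=E_u\nabla\varphi(\bar u+tu)\in Z,\qquad e(u)=Y(u)-\langle g,u\rangle.$$

Gaussian integration by parts gives $E_u\{Y(u)u\}=g$. Also $|e(u)|\le2\|u\|$. The random choice of $t$ makes the differences nearly linear in $u$, although $\varphi$ is only Lipschitz.

**Lemma 3.** $Ee(u^1)^2\le4W^2n^{-14}$.

*Proof.* Fix $\theta$. Let $\alpha_k$ be the squared $L^2$ norm of the Hermite component of $\varphi$ of degree $k$. Then

$$\sum_kk\alpha_k=E|\nabla\varphi(G)|^2\le W^2.$$

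Fix $t$ as well. Let $\beta_i$ be the squared norm of the component of degree $i$ of $u\mapsto\varphi(\bar u+tu)$, averaged over $u^0$. If $u,u'$ have correlation $r$, then $\bar u+tu$ and $\bar u+tu'$ are standard Gaussian vectors with correlation $1-t^2+rt^2$. Computing the mean product of the two values of $\varphi$ in two ways, we get

$$\sum_i\beta_ir^i=\sum_k\alpha_k(1-t^2+rt^2)^k.$$

A binomial variable with parameters $k,t^2$ is at least 2 with probability at most $\min\{1,k^2t^4\}$. Hence $\sum_{i\ge2}\beta_i\le\sum_k\alpha_k\min\{1,k^2t^4\}$.

The function $te(u)$ is the sum of the components of odd degree $i\ge3$. Therefore

$$E\{e(u^1)^2\mid\theta,t\}\le\sum_{k\ge1}k\alpha_k\min\Big\{kt^2,\frac1{kt^2}\Big\}.$$

For each $k$, the sum of these minima over $t^2=2^{-j}$ is at most 4. Averaging over $j$ completes the proof. ∎

*Proof of Theorem 3.* Level $k$ uses $2^{k+1}\le4M<8n$ values, at points chosen independently of $\theta$. The mean number of values is $L+2\le2\Lambda$. This is (A4).

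The mean of (6.3) over the level telescopes to $a_{L+1}$. Since $E_u\{Y(u)u\}=g$, the mean of (6.2) over $u^{M+1},\dots,u^{2M}$ is $g$. For every $t$ the vector $\bar u+tu$ is standard Gaussian, so $Eg=E\nabla\varphi(G)$. This is (A1).

Next we bound $a_k-g$. Put $e_i=e(u^i)$ and $\bar e=\max_{1\le i\le2M}|e_i|$. Let $0\le k\le L$. By (6.1), the vector $(\langle a_k,u^i\rangle)_{i\le2^k}$ is the projection of $(Y_i)$ on a convex set which contains $(\langle g,u^i\rangle)$. Projections are nonexpansive, so

$$\sum_{i=1}^{2^k}\langle a_k-g,u^i\rangle^2\le\sum_{i=1}^{2^k}e_i^2.$$

Thus the average of $|\langle a_k-g,u^i\rangle|$ is at most $\bar e$. As $a_k-g\in2Z$, it follows that

$$|a_k-g|\le2(D_{2^k}+\bar e).$$

For the last level put $\Sigma=M^{-1}\sum_{i=M+1}^{2M}u^i(u^i)^T$ and $A=1+\lambda_{\max}(\Sigma)$. Since $M\ge n$, the standard bound for the largest singular value of a Gaussian matrix gives $\|A\|_{L^q}\le Cq$. By (6.2),

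$$a_{L+1}-g=(I-\Sigma)(a_L-g)+\frac1M\sum_{i=M+1}^{2M}e_iu^i.$$

The last term has length at most $\lambda_{\max}(\Sigma)^{1/2}\bar e\le A\bar e$.

Put $R_{-1}=W$, $R_k=2D_{2^k}$ for $0\le k\le L$, and $R_{L+1}=2AD_M$. By the above and Proposition 2, for $-1\le k\le L+1$ and $q\ge2$,

$$|a_k-g|\le R_k+3A\bar e,\qquad\|R_k\|_{L^q}\le Cq^{3/2}W2^{-k/2}.\tag{6.4}$$

Consequently $|\xi|\le V_1+V_2$, where

$$V_1=2^{\kappa+1}(R_\kappa+R_{\kappa-1}),\qquad V_2=48nA\bar e,$$

and $V_1=0$ if no level is selected. From (6.4),

$$EV_1^2\le\sum_{k=0}^{L+1}2^{k+1}CW^22^{-k}\le CW^2\Lambda,\qquad\|V_1\|_{L^q}\le C_2q^{3/2}W\sqrt n,\tag{6.5}$$

with $C_2$ universal. By Lemma 3 and $|e_1|\le2\|u^1\|$,

$$Ee_1^4\le(Ee_1^2)^{1/2}(Ee_1^6)^{1/2}\le CW^4n^{-7}.$$

Hence $E\bar e^4\le CW^4n^{-6}$, and

$$EV_2^2\le Cn^2(EA^4)^{1/2}(E\bar e^4)^{1/2}\le CW^2/n.\tag{6.6}$$

Relations (6.5) and (6.6) give (A2).

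Finally, take $q=3\Lambda$ and $b=2C_2q^{3/2}W\sqrt n$. By (6.5),

$$E\big[V_1^2\mathbf 1\{V_1>b\}\big]\le b^{2-q}EV_1^q\le b^22^{-q}\le CW^2/n.$$

Since $|\xi|\le2\max\{V_1,V_2\}$, we have

$$|\xi|^2\mathbf 1\{|\xi|>2b\}\le4V_1^2\mathbf 1\{V_1>b\}+4V_2^2.$$

Together with (6.6), this gives (A3). ∎

**Remark.** The step $t$ may be exponentially small in a power of $n$. If every $f(\cdot,\theta)$ is convex, the fixed step $t=n^{-28}$ suffices. Indeed, $\tilde e=Y(u)-\langle\nabla\varphi(\bar u),u\rangle$ then satisfies

$$|\tilde e|\le\frac{\varphi(\bar u+tu)+\varphi(\bar u-tu)-2\varphi(\bar u)}{2t}.$$

So $E|\tilde e|\le t^{-1}E[\varphi(G)-\varphi(\sqrt{1-t^2}\,G)]\le tW$. Since $\langle g,u\rangle$ is the best linear approximation of $Y$ in $L^2$,

$$Ee^2\le E\tilde e^2\le(E|\tilde e|)^{1/2}(E|\tilde e|^3)^{1/2}\le CW^2n^{-14}.$$

This replaces Lemma 3. We have not tried to optimize these exponents.

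## 7. A lower bound for every norm

For $\lambda>0$ define

$$\psi(x)=\max_{z\in Z/2}\Big\{\langle z,x\rangle-\frac{|z|^2}{2\lambda}\Big\},$$

and let $z(x)$ be the maximizer. If $\theta$ is a random vector in $Z/2$ with mean $\mu$, then

$$f(x,\theta)=\psi(x)-\langle\theta,x\rangle\tag{7.1}$$

is convex in $x$ and satisfies (1.1). A value of (7.1) is equivalent to one linear measurement of $\theta$.

**Lemma 4.** *If $\mu\in\lambda Q$, then $F(x)-\min_QF\ge|z(x)-\mu|^2/(2\lambda)$ for all $x$.*

*Proof.* We have $\mu\in Z/2$. Strong concavity of the maximized expression gives

$$F(x)=\psi(x)-\langle\mu,x\rangle\ge\frac{|z(x)-\mu|^2-|\mu|^2}{2\lambda}.$$

Moreover, $\mu/\lambda\in Q$ and $F(\mu/\lambda)=-|\mu|^2/(2\lambda)$. ∎

**Theorem 4.** *For every norm, a method of cost at most $N$ on the convex class has expected error at least $c\min\{1,\sqrt{n/N}\}$ on some problem of this class.*

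*Proof.* Use the coordinates and the density $h$ of Proposition 3, and put $J=J(h)$. Let $\lambda\le1/4$. Draw $\mu=\lambda U$ once, and let each event be $\theta=\mu+U'/4$ with a fresh $U'$. Both $U$ and $U'$ have density $h$. Then $\theta\in Z/2$ and $\mu\in\lambda Q$.

A step with $m$ points reveals $P\theta$, where $P$ has at most $m$ independent rows. By Proposition 4(a), its information about $\mu$ is at most

$$\mathcal I=16P^T(PJ^{-1}P^T)^{-1}P,\qquad\text{and}\qquad\operatorname{tr}(J^{-1}\mathcal I)\le16m.$$

Hence $\operatorname{tr}(J^{-1}\mathcal J)\le n/\lambda^2+16N$. The inequality of arithmetic and geometric means gives

$$(\det\mathcal J)^{1/n}\le Cn\big(\lambda^{-2}+16N/n\big).$$

Apply Proposition 4(b) to $\hat\mu=z(\hat x)$. By Lemma 4, the expected error averaged over $\mu$ is at least $c\lambda/(1+16N\lambda^2/n)$. Take $\lambda=\frac14\min\{1,\sqrt{n/N}\}$. ∎

Theorems 1, 3 and 4 together prove (1.2).

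## 8. Some definite norms

### Example 1 (the $\ell_r$ and Schatten norms, $r\ge2$)

**Theorem 5.** *Let $2\le r\le\infty$. With a suitable auxiliary procedure, Theorems 1 and 2 hold with $\mathcal N(\varepsilon)$ replaced by $n\Lambda^3/\varepsilon^2$ for the $\ell_r$ norm. They hold with $n\Lambda^2/\varepsilon^2$ for the Schatten $r$-norm on $d\times d$ matrices, where $n=d^2$.*

*Proof.* Use the standard coordinates. Suppose that $|x|\le R$ on $Q$ and $\ell(I)\le W$. Replace (3.2)–(3.3) by $B_k=I$ and

$$s^{k+1}=\Pi_S\big(s^k-\eta\,\xi(w^k,I)\big),\qquad s^0\in S,$$

where $\Pi_S$ is the Euclidean projection. Nonexpansiveness of $\Pi_S$ gives

$$\sum_{k<T}\langle\xi^k,s^k-s\rangle\le\frac{2R^2}\eta+\frac\eta2\sum_{k<T}|\xi^k|^2.$$

By (A1) and (A2), relation (4.2) holds with $\eta=\varepsilon/(2C_1W^2\Lambda)$ and $T=\lceil8R^2/(\eta\varepsilon)\rceil$. The cost is at most $CR^2W^2\Lambda^2/\varepsilon^2$, and the proofs in §5 apply unchanged.

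For $\ell_r$ we have $R=n^{1/2-1/r}$ and may take $W=Cn^{1/r}\Lambda^{1/2}$. For the Schatten norm we have $R=d^{1/2-1/r}$ and may take $W=Cd^{1/2+1/r}$. ∎

In the remaining examples $h_1$ is a fixed even density on $[-1,1]$ which is the square of a smooth function on the line. In particular, $h_1'^2/h_1\le C$.

### Example 2 (two values per event in the maximum norm)

**Theorem 6.** *Let $Q=[-1,1]^n$. Suppose that a method uses at most two values per event, evaluates $f$ only in a fixed bounded set, and has cost at most $N$ on the convex class. Then its expected error is at least $c\min\{1,n/\sqrt{N\Lambda}\}$ on some problem of this class.*

*Proof.* We first reduce to methods which observe only the difference of the two values. Add to (7.1) an independent centered normal term of variance $\varsigma^2$, constant in $x$ and drawn anew with each event. The difference is unaffected. Replacing the other observed quantity, the value at the second point, by pure normal noise changes the law of the run by $O(1/\varsigma)$ in total variation. Here we use that the points and the number of steps are bounded; a single point is treated as a repeated one. The error and the number of values are bounded too. Letting $\varsigma\to\infty$ completes the reduction.

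Let $a\le1/8$. Draw once a vector $v$ such that the $v_i/a$ are independent with density $h_1$. For each event put

$$\theta=\Big(v_\iota+\frac{U_0}4\Big)\mathbf e_\iota+\frac1{8n}(U_1,\dots,U_n).$$

Here $\iota$ is uniform on $\{1,\dots,n\}$, $\mathbf e_\iota$ is a coordinate vector, and $U_0,\dots,U_n$ have density $h_1$, all independently. Then $\theta\in Z/2$, and its mean $\mu=v/n$ lies in $\lambda Q$ for $\lambda=a/n$.

An informative step reveals $\langle\theta,u\rangle$, where we may assume $\max_i|u_i|=1$. Its density is $q=n^{-1}\sum_iq_i$, where $q_i$ is the density given $\iota=i$. We have $\partial q/\partial v_i=-u_iq_i'/n$. With $M_i=u_i^2q_i'^2/q_i$,

$$\frac{|\nabla_vq|^2}q=\frac{\sum_iq_iM_i}{n\sum_iq_i}\le\frac1n\max_iM_i.\tag{8.1}$$

By Proposition 4(a), $J(q_i)\le Cn^2$. Hence the indices with $|u_i|<n^{-2}$ contribute at most $C/n$ to $\int\max_iM_i$.

For the other indices write $q_i=b_i*b$. Here $b_i$ is the density of $u_i(v_i+U_0/4)$, and the density $b$ does not depend on $i$. Then

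$$\frac{u_i^2b_i'(y)^2}{b_i(y)}\le\frac C{|u_i|}\mathbf 1\{|y|\le|u_i|\}\le H(y),\qquad H(y)=C\min\{n^2,|y|^{-1}\}\mathbf 1\{|y|\le1\}.$$

The Cauchy–Schwarz inequality gives $M_i\le H*b$, and $\int H\le C\Lambda$. So the integral of (8.1) is at most $C\Lambda/n$.

For the parameter $v$ we thus have $\operatorname{tr}\mathcal J\le C(n/a^2+N\Lambda/n)$. By Lemma 4, the error is at least $|nz(\hat x)-v|^2/(2an)$. By Proposition 4(b), its mean is at least $ca/(1+a^2N\Lambda/n^2)$. Take $a=\frac18\min\{1,n/\sqrt{N\Lambda}\}$. ∎

### Example 3 (a bounded number of values per event in the spectral norm)

**Theorem 7.** *Let $Q$ be the unit ball of the spectral norm on $d\times d$ matrices, and $n=d^2$. Suppose that a method uses at most $m$ values per event and has cost at most $N$ on the convex class. Then its expected error is at least $c\min\{1,\sqrt{n^{3/2}/(mN)}\}$ on some problem of this class.*

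*Proof.* Here $|\cdot|$ is the Frobenius norm and $Z$ is the unit ball of the nuclear norm.

A standard Gaussian matrix lies in $4\sqrt d\,Q$ with probability at least $1/2$. Take a smooth cutoff with values in $[0,1]$ which equals 1 on this set, vanishes outside $6\sqrt d\,Q$, and has gradient of length at most 1. Multiply the Gaussian density by the square of the cutoff and normalize. This gives a regular density with $\operatorname{tr}J\le Cn$. Rescaling, we obtain a density $\pi$ on $\lambda Q$ with $\operatorname{tr}J(\pi)\le Cnd/\lambda^2$. Draw $\mu$ from $\pi$, with $\lambda\le1/(4d)$, so that $\mu\in Z/4$.

Let $r=8m$. For each event put

$$\theta=\mu+\frac{AV^T}{8dr},$$

where $A,V$ are independent $d\times r$ matrices. The entries of $A$ are independent with density $h_1$. The matrix $V$ is standard Gaussian, conditioned on the event $|V|^2\le2dr$, which has probability at least $1/2$. Since $\|AV^T\|_*\le|A||V|$, we have $\theta\in Z/2$. Its mean is $\mu$.

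We reveal $V$ to the method after the points have been chosen. Let $U_1,\dots,U_j$, with $1\le j\le m$, be an orthonormal basis of their span. The observations are equivalent to

$$\langle\mu,U_i\rangle+\frac{\langle A,U_iV\rangle}{8dr},\qquad i=1,\dots,j.$$

By Proposition 4(a), their information about $\mu$ has trace at most $Cd^2r\operatorname{tr}\Gamma^{-1}$, where $\Gamma_{ik}=\langle U_iV,U_kV\rangle/r$. We claim that

$$E\operatorname{tr}\Gamma^{-1}\le Cj.\tag{8.2}$$

At the price of a factor 2, we may prove (8.2) for unconditioned $V$. Then $E\Gamma=I$. For a unit vector $\omega\in R^j$, the variable $\langle\omega,\Gamma\omega\rangle$ is a convex combination of variables distributed as $\chi_r^2/r$. By convexity and $r\ge8j$,

$$E\langle\omega,\Gamma\omega\rangle^{-2j}\le\frac{r^{2j}}{(r-2)(r-4)\cdots(r-4j)}\le4^j.$$

Let $\Xi$ be the mean of $\langle\omega,\Gamma\omega\rangle^{-2j}$ over the unit sphere, so that $E\Xi\le4^j$. For fixed $\Gamma\succ0$ and a standard Gaussian $G\in R^j$, integration in polar coordinates gives

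$$E_G|\Gamma^{-1/2}G|^{3j}=(\det\Gamma)^{1/2}\,\Xi\,E|G|^{3j}.$$

Hence

$$\operatorname{tr}\Gamma^{-1}\le\big(E_G|\Gamma^{-1/2}G|^{3j}\big)^{2/(3j)}\le Cj\,(\operatorname{tr}\Gamma/j)^{1/3}\,\Xi^{2/(3j)}.$$

Applying this to $\Gamma+\epsilon I$ and letting $\epsilon\downarrow0$ shows also that $\Gamma$ is almost surely invertible. The inequalities of Hölder and Jensen now give

$$E\operatorname{tr}\Gamma^{-1}\le Cj\,(E\Xi^{1/j})^{2/3}\le Cj,$$

which is (8.2).

It follows that $\operatorname{tr}\mathcal J\le Cn(d/\lambda^2+mN)$. By Lemma 4 and Proposition 4(b), the mean error is at least $c\lambda d/(1+mN\lambda^2/d)$. Take $\lambda=\min\{1/(4d),\sqrt{d/(mN)}\}$. ∎

Thus, for $\varepsilon\le c$, any method attaining the cost of Theorem 5 in the spectral norm must sometimes compute at least $c\sqrt n/\Lambda^2$ values with a single event. Occasional expensive steps, such as those in (6.3), cannot be avoided.
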